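# LOCAL HAMILTON-JACOBI SUBSOLUTIONS FOR TIME DEPENDENT OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming for a time dependent conductivity leads to a Hamilton-Jacobi equation in infinite dimension. We relate its value to a convex problem for one function of finitely many variables. The setting is a semilinear heat equation with $N$ components in an insulated Lipschitz domain in $\mathbb R^d$, $d\ge2$. The conductivity is scalar, may be arbitrarily small and has a linear cost, and the objective is the integral of any bounded Lipschitz function of the state. If the conductivity has no upper bound and $N\le d-1$, the optimal value equals the supremum over subsolutions of the local form $\int_\Omega F(x,t,\varphi(x))\,dx$, and the closure of the trajectories is an explicit convex set of measures. For every $N$, with or without an upper bound, the convex problem estimates the value from both sides, after its parameters are changed by a factor arbitrarily close to $1-1/d$. For problems with linear absorption the results extend to long time averages. With two loads, these averages can lie strictly below the optimal stationary value.

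**Contents**

1. Introduction to Time Dependent Design
2. Local Subsolutions and Relaxed Solutions
3. Construction of Designs
4. Long Time Averages

## 1. Introduction to Time Dependent Design

Optimal design of a conductor is in general not a convex problem, and the usual computational methods find only local minima. Minimization of the power loss is the well known exception, cf. [1], [3]. Dynamic programming gives the global minimum for any objective, but its unknown is a functional on a space of functions.

Carlsson, Sandberg and Szepessy [6] let the conductivity depend on time, and use the resulting Hamilton-Jacobi equation to regularize design problems and to estimate errors. They regard this equation as a theoretical tool, because of its dimension, and they note the lack of a theory for controls that act in the second order term. Their error estimate also assumes, in [6, (19)], that the long time average of the optimal cost equals the optimal stationary cost.

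This work shows that a very small class of subsolutions can determine the value, when void is an admissible material. The subsolutions are integrals of a function $F(x,t,p)$, where $p\in\mathbb R^N$ stands for the value of the state at the point $x$. The Hamilton-Jacobi inequality is then implied by a pointwise convex constraint on $F$.

Theorem 2.1 states that the best such subsolution gives the exact value, if $N\le d-1$ and the conductivity is limited only by its cost. This includes one load in the plane, with a non-convex objective. For arbitrary $N$, or a bounded conductivity, it gives a two-sided estimate with the factor $1-1/d$. Both statements follow from Theorem 2.2, which constructs designs from the measure solutions of a linear equation. Section 3.4 shows that the factor in the conductivity bound of Theorem 2.2 is optimal for $N\ge d$. Section 4 treats long time averages and gives an example where the assumption in [6, (19)] fails.

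For ordinary differential equations, the value is a supremum of smooth subsolutions, see Vinter [19]. These subsolutions are general functions of the whole state. Lower bounds for partial differential equations from measures on the space of values, and the dual pointwise inequalities, are due to Korda, Henrion and Lasserre [11], see also [7]. Our lower bound is of that type, and the new part is the converse. Such relaxations have a gap in general, and [8], [12] discuss classes of variational problems where they are exact. For semilinear parabolic equations with a fixed diffusion, [13] shows that an augmented relaxation concentrates on the classical solution. Here the measures need not concentrate, and microstructures have to be built to approximate them.

Two-phase design for the heat equation, with fixed positive conductivities and an energy objective, is relaxed in [16]. The long time limit for time independent designs is studied in [2]. That unbounded contrast creates nonlocal effects is known from the stationary theory in three dimensions [5]. Theorem 2.2 is analogous to Shnirelman's approximation [18] of Brenier's generalized flows [4]. Its proof combines thin insulated sheets with the classical counter-current heat exchange, in the discrete form of [15].

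We treat distributed sources and objectives without $\nabla\varphi$, and not the boundary currents used in several examples of [6]. We obtain no rate in the limit of vanishing lower bound on the conductivity. We do not know whether the exact formula holds for $N\ge d$.

## 2. Local Subsolutions and Relaxed Solutions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and set
$$\kappa:=1-1/d .$$
A *design* is a function $\sigma\in L^\infty(\Omega\times(0,T))$ with positive essential infimum. Its *state* $\varphi:\Omega\times[0,T]\to\mathbb R^N$ is the weak solution of
$$\partial_t\varphi=\operatorname{div}(\sigma\nabla\varphi)+f(x,t,\varphi),\qquad \sigma\frac{\partial\varphi}{\partial n}\Big|_{\partial\Omega}=0,\qquad \varphi(\cdot,0)=\varphi_0, \tag{1}$$
and its cost is
$$\mathcal J(\sigma):=\int_0^T\!\!\int_\Omega \big(h(x,t,\varphi)+\eta\sigma\big)\,dx\,dt+\int_\Omega g(x,\varphi(x,T))\,dx . \tag{2}$$
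Throughout, $f,h,g$ are bounded and Lipschitz continuous, $\varphi_0$ is bounded and $\eta>0$. The gradient $\nabla\varphi$ is the $d\times N$ matrix with columns $\nabla\varphi_i$. We write $A:B$ for the scalar product of matrices and $\|\cdot\|_1$ for the norm of $L^1(\Omega;\mathbb R^N)$.

For $\sigma_+\in(0,\infty]$ define the value
$$V(\sigma_+,\eta):=\inf\{\mathcal J(\sigma)\mid \sigma\text{ is a design},\ \sigma\le\sigma_+\}.$$
This is the limit, as $\sigma_-\to0$, of the optimal value under the constraint $\sigma_-\le\sigma\le\sigma_+$.

For $f=0$, the solution operator of (1) preserves positivity, constants and integrals. It is therefore a contraction in $L^1$ and in $L^\infty$, also for vector valued functions. By Duhamel's formula, all states starting from $\varphi_0$ take their values in one closed ball. We fix any such ball $B$ and put $K:=\bar\Omega\times[0,T]\times B$. If $\Lambda$ is the Lipschitz constant of $f$, two states with the same design satisfy
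$$\|\varphi(t)-\varphi'(t)\|_1\le e^{\Lambda t}\|\varphi(0)-\varphi'(0)\|_1 . \tag{3}$$

### 2.1. Derivation of the Lower Bound

The Hamilton-Jacobi equation of the problem is $\partial_tU+H(\partial U,\varphi,t)=0$, with
$$H(\lambda,\varphi,t)=\inf_{0\le\sigma\le\sigma_+}\int_\Omega\big(\sigma(\eta-\nabla\varphi:\nabla\lambda)+f\cdot\lambda+h\big)\,dx .$$
For $U(\varphi,t)=\int_\Omega F(x,t,\varphi(x))\,dx$ we have $\lambda=\partial U=F_p$ and $\nabla\lambda=F_{xp}+\nabla\varphi\,F_{pp}$. We therefore call a smooth function $F$ a *local subsolution* if
$$\begin{aligned}&F_t+f\cdot F_p+h+s\,\big(\eta-E:F_{xp}-E^TE:F_{pp}\big)\ge0,\\ &F(x,T,p)\le g(x,p),\end{aligned} \tag{4}$$
for all $(x,t,p)\in K$, all $E\in\mathbb R^{d\times N}$ and all finite $s\in[0,\sigma_+]$. Let
$$D(\sigma_+,\eta):=\sup\Big\{\int_\Omega F(x,0,\varphi_0(x))\,dx\ \Big|\ F\text{ satisfies (4)}\Big\}.$$
The objective is linear in $F$, the constraints are convex, and $F$ depends on $d+N+1$ real variables.

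For every state, the chain rule gives
$$\frac d{dt}\int_\Omega F(x,t,\varphi)\,dx=\int_\Omega\Big(F_t+f\cdot F_p-\sigma\nabla\varphi:F_{xp}-\sigma\nabla\varphi^T\nabla\varphi:F_{pp}\Big)dx . \tag{5}$$
Use (4) with $s=\sigma$ and $E=\nabla\varphi$, and integrate in time, to obtain
$$D(\sigma_+,\eta)\le V(\sigma_+,\eta). \tag{6}$$
Our main result reverses this inequality.

**Theorem 2.1.** *(a) If $N\le d-1$, then*
$$V(\infty,\eta)=D(\infty,\eta).$$
*(b) Let $N$ be arbitrary, and let $0<\sigma_*<\kappa\sigma_+$ or $\sigma_*=\sigma_+=\infty$. Then*
$$D(\sigma_+,\eta)\le V(\sigma_+,\eta)\le D(\sigma_*,\eta/\kappa).$$

**Example 2.1** (One load). For $N=1$ and any $d\ge2$, the infimum of (2) over all designs equals the supremum of $\int_\Omega F(x,0,\varphi_0)\,dx$ under the constraints
$$F_t+fF_p+h\ge0,\qquad |\nabla_xF_p|^2+4\eta F_{pp}\le0,\qquad F(\cdot,T,\cdot)\le g .$$
No convexity of $h$ or $g$ is required, and $f$ may be nonlinear.

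### 2.2. Derivation of the Relaxed Problem

Let $\mathcal C$ be the closed convex cone generated by the triples $(1,E,E^TE)$, $E\in\mathbb R^{d\times N}$. Letting a rank one matrix $E$ tend to infinity, and taking sums, we see that $\mathcal C$ contains $(0,0,P)$ for every positive semidefinite $P$.

A *relaxed solution with bound* $\sigma_*\in(0,\infty]$ consists of the following finite measures with compact support:

- a measure $\nu\ge0$ and a $\mathcal C$-valued measure $(\rho,j,Q)$ on $\bar\Omega\times[0,T]\times\mathbb R^N$, with $\rho\le\sigma_*\nu$ if $\sigma_*<\infty$;
- measures $\nu_0,\nu_T\ge0$ on $\bar\Omega\times\mathbb R^N$, where the $x$-marginal of $\nu_0$ is Lebesgue measure on $\Omega$.

They are required to satisfy, for all smooth $F$,
$$\int F(x,T,p)\,d\nu_T-\int F(x,0,p)\,d\nu_0=\int(F_t+f\cdot F_p)\,d\nu-\int F_{xp}:dj-\int F_{pp}:dQ . \tag{7}$$
Test functions independent of $p$ show that $\nu$ and $\nu_T$ have Lebesgue marginals in $(x,t)$ and $x$, respectively. We write $|\rho|$ for the total mass of $\rho$.

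By (5), each design gives a relaxed solution, with
$$\nu=\delta_{\varphi(x,t)}\,dx\,dt,\qquad(\rho,j,Q)=\sigma\,(1,\nabla\varphi,\nabla\varphi^T\nabla\varphi)\,\nu . \tag{8}$$

**Lemma 2.1.** *For each $\sigma_*\in(0,\infty]$ there is a relaxed solution with bound $\sigma_*$ and $\nu_0=\delta_{\varphi_0(x)}dx$, such that*
$$\int h\,d\nu+\eta|\rho|+\int g\,d\nu_T\le D(\sigma_*,\eta).$$

*Proof.* We use the following form of the Lagrange multiplier theorem [14, §8.3]. Let $\mathcal A$ be an affine map into a normed space, and let $\mathcal P$ be a convex cone whose interior meets the range of $\mathcal A$. If a linear functional $L$ has finite supremum $D$ on $\{F\mid\mathcal AF\in\mathcal P\}$, then there is a continuous functional $\mu$, nonnegative on $\mathcal P$, with
$$LF+\langle\mu,\mathcal AF\rangle\le D\quad\text{for all }F .$$

Take $LF=\int_\Omega F(x,0,\varphi_0)\,dx$ and
$$\mathcal AF=\big(F_t+f\cdot F_p+h,\ \eta,\ -F_{xp},\ -F_{pp},\ g-F(\cdot,T,\cdot)\big).$$
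Let $\mathcal P$ consist of the continuous functions $(a,b,c,e,z)$ with $z\ge0$ on $\bar\Omega\times B$ and
$$a+s(b+c:E+e:E^TE)\ge0\quad\text{on }K$$
for all $E$ and all finite $s\in[0,\sigma_*]$. The supremum is finite by (6). For large $M$, the function $F=-|p|^2/2-M(T-t)-M$ is mapped to an interior point of $\mathcal P$ in the uniform norm, since $\eta>0$.

Write $\mu=(\nu,\rho,j,Q,\nu_T)$ as a vector of measures. Nonnegativity on $\mathcal P$ gives the sign conditions, the cone condition and the bound on $\rho$. The part of $LF+\langle\mu,\mathcal AF\rangle$ that is linear in $F$ must vanish, which is (7). The choice $F=0$ gives the asserted inequality. ∎

Consider designs $\sigma_n$ with uniformly bounded states $\varphi_n$, whose initial values may depend on $n$. We say that they *generate* $(\nu,\nu_0,\nu_T)$ if, weakly as measures,
$$\delta_{\varphi_n(x,t)}dx\,dt\to\nu,\qquad\delta_{\varphi_n(x,0)}dx\to\nu_0,\qquad\delta_{\varphi_n(x,T)}dx\to\nu_T .$$

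**Theorem 2.2.** *Let a relaxed solution with bound $\sigma_*$ be given.*

*(a) If $N\le d-1$, then $(\nu,\nu_0,\nu_T)$ is generated by designs with $\limsup\iint\sigma_n\le|\rho|$.*

*(b) For every $N$, it is generated by designs with $\limsup\iint\sigma_n\le|\rho|/\kappa$. If $\sigma_*<\kappa\sigma_+$, these designs can be chosen with $\sigma_n\le\sigma_+$.*

Conversely, suppose that a sequence of designs has bounded masses $\iint\sigma_n$ and uniformly bounded states. The choice $F=|p|^2/2$ in (5) bounds $\iint\sigma_n|\nabla\varphi_n|^2$, so a subsequence of the measures (8) converges to a relaxed solution. Hence, for $N\le d-1$, the triples generated with $\limsup\iint\sigma_n\le M$ are exactly those of the relaxed solutions with bound $\infty$ and $|\rho|\le M$. This set is convex.

*Proof of Theorem 2.1.* Apply Theorem 2.2 to the relaxed solution of Lemma 2.1, with $\eta$ replaced by $\eta/\kappa$ in case (b). Testing the initial measures with $|p-\psi(x)|$, for continuous $\psi$ close to $\varphi_0$ in $L^1$, shows that $\|\varphi_n(0)-\varphi_0\|_1\to0$. By (3), the initial values can be replaced by $\varphi_0$ without changing the limit of the cost. This gives the upper bounds, and (6) gives the lower bounds. ∎

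## 3. Construction of Designs

This section proves Theorem 2.2. A relaxed solution describes material with a whole distribution of temperatures near each point. Heat exchange within cells of size $r$ can reorder this material in time $O(r^2)$. We use it to assemble thin sheets on which the temperature is affine. The sheets conduct for a short time, and then the material is reordered again.

### 3.1. Regularization

**Lemma 3.1.** *Let a relaxed solution with bound $\sigma_*$ be given. There is a closed ball $B'$ with the following property. For each small $\delta>0$ there are a smooth function $\nu^\delta\ge0$ and a continuous vector field $R$ on $\bar\Omega\times[0,T]\times\mathbb R^N$, finitely many rational matrices $E_l$, and functions $0\le\rho_l\in C_c^\infty(\Omega\times(0,T)\times\operatorname{int}B')$, such that*
$$\partial_t\nu^\delta+\operatorname{div}_p(f\nu^\delta+W+R)=0,\qquad W:=\sum_lE_l^T(\nabla_x+E_l\nabla_p)\rho_l, \tag{9}$$
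*and:*

*(i) $\nu^\delta(x,t,\cdot)$ is a probability density that is positive on $B'$, and $\nu^\delta$ and $R$ vanish for $p$ outside a fixed ball;*

*(ii) $\sum_l\rho_l\le(1+C\delta)\sigma_*\nu^\delta$ if $\sigma_*<\infty$;*

*(iii) as $\delta\to0$, we have $\|R\|_{L^1}\to0$ and $\sum_l\int\rho_l\to|\rho|$, and $\nu^\delta$, $\nu^\delta|_{t=0}$, $\nu^\delta|_{t=T}$ converge weakly to $\nu$, $\nu_0$, $\nu_T$.*

*Proof.* Since $\Omega$ is Lipschitz, there is a smooth vector field $X$ such that $\xi(x):=x+\delta X(x)$ maps $\bar\Omega$ into $\Omega$ for small $\delta$. It is obtained by joining the inward directions of the boundary charts with a partition of unity. Let $\alpha$ be the density of $\xi_\#(1_\Omega dx)$, and choose $\beta=1+C\delta>1$ with $\alpha\le\beta$ and $\|D\xi\|^2\le\beta$.

Put $\Theta(x,t,p):=(\xi(x),\delta T+(1-2\delta)t,p)$ and
$$\nu':=(1-2\delta)\Theta_\#\nu,\qquad w':=\Theta_\#(f\nu),\qquad(\rho',j',Q'):=\Theta_\#(\beta\rho,\,D\xi\,j,\,Q).$$
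Extend $\nu'$ to $t<\delta T$ and to $t>(1-\delta)T$, independently of $t$, by the images of $\nu_0$ and $\nu_T$. Its marginal in $(x,t)$ is then $\alpha(x)\,dx\,dt$. Equation (7), applied to $F\circ\Theta$, gives
$$\partial_t\nu'+\operatorname{div}_p\big(w'+\operatorname{div}_xj'+\operatorname{div}_pQ'\big)=0\quad\text{in }\mathbb R^{d+1+N}.$$
The measure $(\rho',j',Q')$ is $\mathcal C$-valued, because with $E'=D\xi E/\beta$,
$$(\beta,D\xi E,E^TE)=\beta(1,E',E'^TE')+\big(0,0,E^T(I-D\xi^TD\xi/\beta)E\big).$$
Also $\rho'\le(1+C\delta)\sigma_*\nu'$ if $\sigma_*<\infty$.

Multiply all these measures, and $\alpha$, by $\beta^{-2}$, and convolve with one nonnegative mollifier. Denote the results by double primes. Take the radius of the mollifier below $\delta$, and so small that $\alpha''$ is supported in $\Omega$ and $w'',\rho'',j'',Q''$ are supported in $\Omega\times(0,T)\times\mathbb R^N$. Choose $B'$, independent of $\delta$, with all supports in $p$ in its interior. Fix a probability density $\gamma\in C_c^\infty(\mathbb R^N)$ that is positive on $B'$, and set
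$$\nu^\delta:=\nu''+(1-\alpha''(x))\,\gamma(p).$$
Since $\alpha''\le1/\beta<1$, this is a probability density, positive on $B'$. The added term is independent of $t$ and has mass $O(\delta)$. The weak convergences in (iii) follow. Since $f$ is bounded and Lipschitz, we also get $\|w''-f\nu^\delta\|_{L^1}=O(\delta)$.

Finally, $(\rho',j',Q')$ is a weak limit of finite sums of point masses in its support, with values that are positive multiples of $(1,E,E^TE)$ for rational $E$. After convolution with the fixed mollifier, the convergence holds in $C^1$. Thus $(\rho'',j'',Q'')$ can be approximated arbitrarily well in $C^1$ by a finite sum $\sum_l\rho_l\,(1,E_l,E_l^TE_l)$. Define
$$R:=w''-f\nu^\delta+\operatorname{div}_xj''+\operatorname{div}_pQ''-W .$$
A sufficiently accurate approximation gives (iii). It also gives (ii), since the term with $\gamma$ absorbs the uniform error. ∎

### 3.2. Rearrangement by Heat Exchange

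Our conductivities will vanish on parts of $\Omega$. The next lemma turns them into designs.

**Lemma 3.2.** *Let $\sigma\ge0$ be bounded, and let $\tilde\varphi\in H^1(\Omega\times(0,\tau))$ satisfy, weakly and with zero boundary flux,*
$$\partial_t\tilde\varphi=\operatorname{div}(\sigma\nabla\tilde\varphi-\sigma G)+f(x,t,\tilde\varphi)+S .$$
*Let $\varphi^\varepsilon$ be the state with design $\max(\sigma,\varepsilon)$ and initial value $\psi$. Then*
$$\limsup_{\varepsilon\to0}\ \sup_{t\le\tau}\|\varphi^\varepsilon-\tilde\varphi\|_1\le e^{\Lambda\tau}\Big(\|\psi-\tilde\varphi(0)\|_1+\|S\|_{L^1}+|\Omega|^{1/2}\|\sqrt\sigma\,G\|_{L^2}\Big).$$

*Proof.* Put $\sigma_\varepsilon=\max(\sigma,\varepsilon)$ and $Z=(\sigma_\varepsilon-\sigma)\nabla\tilde\varphi+\sigma G$. Let $e$ solve $\partial_te=\operatorname{div}(\sigma_\varepsilon\nabla e+Z)$ with zero flux and $e(0)=0$. The energy estimate gives
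$$\|e(t)\|_{L^2}^2\le\frac12\iint\frac{|Z|^2}{\sigma_\varepsilon}\le\iint\big(\varepsilon|\nabla\tilde\varphi|^2+\sigma|G|^2\big).$$
The function $\varphi^\varepsilon-\tilde\varphi-e$ solves the linear equation with source $f(\varphi^\varepsilon)-f(\tilde\varphi)-S$. The $L^1$ contraction and Gronwall's inequality complete the proof. ∎

A *profile* is a bounded function $\Phi(x,y)\in\mathbb R^N$ on $\Omega\times\mathbb R^d$ that is $\mathbb Z^d$-periodic in $y$ and Riemann integrable on $\Omega\times Y$, where $Y=(0,1)^d$. Put $\Phi^r(x):=\Phi(x,x/r)$, and let $\nu^\Phi_x$ be the distribution of $\Phi(x,\cdot)$ on $Y$. Approximation from above and below by continuous functions shows that
$$\int_\Omega\psi(x,\Phi^r(x))\,dx\to\int_\Omega\int_Y\psi(x,\Phi(x,y))\,dy\,dx\qquad\text{as }r\to0, \tag{10}$$
for continuous $\psi$.

For two families of probability measures define
$$\operatorname{dist}(\mu,\mu'):=\int_\Omega\mathcal W_1(\mu_x,\mu'_x)\,dx .$$
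Here $\mathcal W_1$ is the Kantorovich distance, that is, the supremum of $\int\psi\,d(\mu_x-\mu_x')$ over 1-Lipschitz functions $\psi$.

**Lemma 3.3.** *Let $\Phi,\Psi$ be profiles, $0<\sigma_+<\infty$ and $\varepsilon_0>0$. For small $r$ there are designs bounded by $\sigma_+$, on time intervals of length $O(r^2)$, that take $\Phi^r$ to a function $\varphi^r$ with*
$$\limsup_{r\to0}\|\varphi^r-\Psi^r\|_1\le\operatorname{dist}(\nu^\Phi,\nu^\Psi)+\varepsilon_0 .$$

*Proof.* The source changes the state by $O(r^2)$, so we may take $f=0$. The errors of successive operations then add, by the $L^1$ contraction.

*Averaging.* Let $O$ be a Lipschitz domain with closure in $Y$. As $\varepsilon\to0$, the solutions with conductivity $\max(1_O,\varepsilon)$ converge in $L^1$ to the function that follows the Neumann heat flow in $O$ and is constant in time outside $O$. To see this, use Lemma 3.2 with $G=0$. Take for $\tilde\varphi$ a finite Neumann eigenfunction expansion on $O$, extended into a thin neighborhood of $O$, plus a time independent $H^1$ function vanishing on $O$. The same argument applies to finitely many domains with disjoint closures.

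After a long time, this flow replaces the data on $O$ by their mean, up to an arbitrarily small error. Now let $A,A'\subset Y$ be two disjoint boxes. Shrink them slightly and join them by a thin tube. Since $d\ge2$, this gives a domain $O$ that differs from $A\cup A'$ by a set of arbitrarily small measure. Hence the operation that averages over $A\cup A'$, and changes nothing elsewhere, can be approximated in $L^1$, uniformly for bounded data.

*Exchange.* Let two equal cubes carry the constant values $a,b\in\mathbb R^N$. Following [15], divide each into $n$ equal slabs. For $i=1,\dots,n$, and within this for $j=1,\dots,n$, average slab $i$ of the first cube with slab $j$ of the second. After this contact both slabs have the value $t_{ij}a+(1-t_{ij})b$, where
$$t_{ij}=\tfrac12(t_{i,j-1}+t_{i-1,j}),\qquad t_{i0}=1,\qquad t_{0j}=0 .$$
Thus $t_{ij}=1-t_{ji}$ is the probability that a fair coin shows $j$ heads before $i$ tails. By the law of large numbers, $t_{in}\to0$ uniformly for $i\le cn$, for each $c<1$. The final coefficients of $a$ are $t_{in}$ in the first cube and $t_{nj}=1-t_{jn}$ in the second. The two cubes therefore exchange their values, with an $L^1$ error that tends to zero as $n\to\infty$. By composition, any permutation of the values on equal subcubes of $Y$ can be approximated.

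*Scaling.* By (10), we may assume that $\Phi$ and $\Psi$ are constant on the sets $(P\cap\Omega)\times Y_j$, where $P$ runs through a finite grid of cubes and the $Y_j$ are equal subcubes of $Y$. For each $P$, the distance $\mathcal W_1(\nu^\Phi_x,\nu^\Psi_x)$ is attained by a permutation of the $Y_j$, by Birkhoff's theorem. Approximate this permutation simultaneously in all cells $r(k+Y)\subset P\cap\Omega$, $k\in\mathbb Z^d$, with the conductivity multiplied by $\sigma_+$ and time multiplied by $r^2/\sigma_+$. Treat the cubes $P$ one after another. The remaining cells have vanishing total measure. The lower bounds $\varepsilon$ are chosen last, depending on $r$. ∎

### 3.3. Conduction along Sheets

We now prove Theorem 2.2. Fix a small $\delta$, apply Lemma 3.1, and write $\nu$ for $\nu^\delta$. The remaining parameters are chosen in the following order: a cube size $\ell$, a time step $\Delta$, the cell size $r$, and the lower bound on the conductivity. Constants $C$ may depend on $\delta$ and $\ell$, but not on $\Delta$ or $r$.

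**Step 1: normals.** We arrange the indices in groups $I_1,\dots,I_m$, with vectors $n_k\in\mathbb Z^d\setminus\{0\}$, so that
$$n_k^TE_l=0\quad(l\in I_k),\qquad\sum_{l\in I_k}\rho_l\le\frac{\sigma_0}m\,\nu,\qquad\sigma_0<\sigma_+<\infty . \tag{11}$$

In case (a), each index is its own group. The vector $n_k$ exists because $E_l$ is rational and has at most $d-1$ columns. Since $\nu>0$ on $B'$, the inequality holds for large $\sigma_0$. We then take any $\sigma_+>\sigma_0$.

In case (b), let $m=d$, $n_k=e_k$ and $\Pi_k=I-e_k\otimes e_k$. Replace each pair $(\rho_l,E_l)$ by the $d$ pairs $(\rho_l/(d-1),\Pi_kE_l)$, one in each group. Since $\sum_k\Pi_k=(d-1)I$, the field $W$ in (9) does not change. The total mass $\sum_l\int\rho_l$ is divided by $\kappa$. By Lemma 3.1(ii), the inequality in (11) holds with $\sigma_0=(1+O(\delta))\sigma_*/\kappa$. This is below the prescribed $\sigma_+$ for small $\delta$. If no finite bound is prescribed, choose $\sigma_0$ and $\sigma_+$ as in case (a).

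From now on $\rho_l$ denotes the functions in (11).

**Step 2: localization.** Choose $\sigma_1\in(\sigma_0,\sigma_+)$, and $0\le\theta\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\theta=1$ and $\sigma_1\theta\le\sigma_+$. A *mode* is a pair $(k,\zeta)$ with $1\le k\le m$ and $\zeta\in Y$. For a given mode, tile $\mathbb R^d$ by cubes of side $\ell$ with centers in $\ell(\zeta+\mathbb Z^d)$. Let $c=c(x)$ be the center of the cube that contains $x$. For $l\in I_k$ put
$$\omega(x):=\sigma_1\theta\Big(\frac{x-c}\ell\Big),\qquad v_l:=E_l^T\nabla\omega,\qquad a_l(x,t,p):=\frac m{\sigma_1}\,\rho_l\big(c,t,p-E_l^T(x-c)\big).$$
These will be the conductivity of the sheets, their heating rate and the density of their volume fraction. Define
$$W_{k,\zeta}:=\sum_{l\in I_k}a_lv_l,\qquad M_{k,\zeta}(t):=\sum_{l\in I_k}\iint\omega\,a_l\,dp\,dx .$$

For small $\ell$, the $a_l$ vanish on cubes that meet $\partial\Omega$, and for $p$ outside a compact subset of $\operatorname{int}B'$. By (11) and uniform continuity,
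$$\nu-\sum_{l\in I_k}a_l\ge c_0>0\quad\text{on }\bar\Omega\times[0,T]\times B', \tag{12}$$
uniformly in the mode.

As $\zeta$ ranges over $Y$, the point $y=x-c$ is uniformly distributed in a cube of side $\ell$. Integration by parts in $y$ gives
$$\int_YW_{k,\zeta}\,d\zeta=m\sum_{l\in I_k}\int\big(E_l^T(\nabla_x+E_l\nabla_p)\rho_l\big)(x-y,t,p-E_l^Ty)\ \theta(y/\ell)\,\ell^{-d}\,dy .$$
So the mean of $W_{k,\zeta}$ over all modes tends uniformly to $W$ as $\ell\to0$. Similarly, the mean of $\int_0^TM_{k,\zeta}\,dt$ equals $\sum_l\int\rho_l$.

Both quantities are continuous in $\zeta$. We can therefore fix $\ell$ and a finite list of modes whose means $\bar W$ and $\bar M$ satisfy
$$\|\bar W-W\|_{L^1}\le\delta,\qquad\int_0^T\bar M\,dt\le\sum_l\int\rho_l+\delta . \tag{13}$$

**Step 3: switching.** Let $t_i=i\Delta$, where $T/\Delta$ is an integer. Assign the modes of the list cyclically to the intervals $[t_i,t_{i+1})$. Let $W^\Delta$ be the field $W_{k,\zeta}$ of the current mode, and set
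$$\tilde\nu:=\nu-\operatorname{div}_p\int_0^t(W^\Delta-\bar W)\,dt' .$$
The fields are smooth in $(t,p)$, so each full cycle contributes $O(\Delta^2)$ to the integral. Hence $\tilde\nu-\nu$ and its $p$-gradient are $O(\Delta)$. They are supported in $B'$.

For small $\Delta$, (12) shows that $\tilde\nu$ is a probability density and that, for the current mode,
$$a_0:=\tilde\nu-\sum_{l\in I_k}a_l\ge0 .$$
This is the density of the idle material, and we put $v_0:=0$. By (9) and (13),
$$\partial_t\tilde\nu+\operatorname{div}_p(f\tilde\nu+W^\Delta+\tilde R)=0,\qquad\|\tilde R\|_{L^1}\le\|R\|_{L^1}+\delta+C\Delta, \tag{14}$$
where $\tilde R=R+W-\bar W+f(\nu-\tilde\nu)$. Let $R_i$ be the $L^1$ norm of $\tilde R$ over $t_i<t<t_{i+1}$.

**Step 4: one step for the measures.** For $l\in I_k\cup\{0\}$ let $z_l(x,p):=v_l(x)+f(x,t_i,p)$. At each $x$, let $\mu_i$ be the sum over $l$ of the images of $a_l(x,t_i,p)\,dp$ under the maps $p\mapsto p+\Delta z_l$. We claim that
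$$\operatorname{dist}(\mu_i,\tilde\nu(t_{i+1}))\le R_i+C\Delta^2 . \tag{15}$$

Let $\psi(p)$ be smooth and 1-Lipschitz. Then
$$\int\big(\psi(p+\Delta z_l)-\psi(p)\big)a_l\,dp=\int_0^\Delta\!\!\int\nabla\psi(p+\tau z_l)\cdot z_l\,a_l\,dp\,d\tau=\Delta\int\nabla\psi\cdot z_l\,a_l\,dp+O(\Delta^2).$$
The last equality follows by the substitution $p'=p+\tau z_l$. Its Jacobian is $1+O(\tau)$, and $z_la_l$ is Lipschitz in $p$ with compact support, so the error is uniform in $\psi$ and $x$.

We have $\sum_lz_la_l=f\tilde\nu+W^\Delta$ at time $t_i$, and this field is Lipschitz in $t$ on $[t_i,t_{i+1})$. Comparison with (14), tested with $\psi$, proves (15).

**Step 5: one step for the heat equation.** In each cube, and for each $l\in I_k$, replace the measure $\frac m{\sigma_1}\rho_l(c,t_i,q)\,dq$ by finitely many atoms, moving mass a distance at most $\Delta^2$. Give each atom its own interval $\mathcal I\subset\mathbb R/\mathbb Z$, of length equal to its mass. The intervals can be taken disjoint, and the remaining length is $\int a_0\,dp\ge0$.

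For the atom with index $l$ and position $q$, define on the cube
$$\Phi_i(x,y):=q+E_l^T(x-c),\qquad v(x,y):=v_l(x),\qquad\text{when }n_k\cdot y\in\mathcal I .$$
For the remaining $y$, put $v=0$ and let $\Phi_i$ be a step function whose distribution approximates $a_0(x,t_i,p)\,dp$ within $\Delta^2$. This is possible since $a_0$ is uniformly continuous on each cube. Set
$$\Psi_i:=\Phi_i+\Delta\big(v+f(x,t_i,\Phi_i)\big).$$
Since $n_k\cdot y$ is uniformly distributed modulo 1,
$$\operatorname{dist}(\nu^{\Phi_i},\tilde\nu(t_i))+\operatorname{dist}(\nu^{\Psi_i},\mu_i)\le C\Delta^2 . \tag{16}$$
At the final time $t_i=T$, take any profile $\Phi_i$ that satisfies the first of these estimates.

Shrink each interval $\mathcal I$ concentrically by the factor $1-\Delta$, to a closed interval $\mathcal I'$. Let
$$\sigma(x):=\begin{cases}\omega(x)&\text{if }n_k\cdot x/r\text{ lies in one of the }\mathcal I'\text{ of the cube containing }x,\\0&\text{otherwise.}\end{cases}$$
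The support of $\sigma$ is contained in finitely many disjoint compact sheets with normal $n_k$. On each sheet $\nabla\Phi_i^r=E_l$. Since $n_k^TE_l=0$, no flux crosses the faces of the sheets. Thus, in the weak sense, $\operatorname{div}(\sigma\nabla\Phi_i^r)$ equals $v^r$ on the sheets and zero elsewhere.

Consider the approximate solution
$$\tilde\varphi(t):=\Phi_i^r+\frac{t-t_i}\Delta(\Psi_i^r-\Phi_i^r).$$
It is Lipschitz near the support of $\sigma$. Away from that support, we change $\Phi_i^r$ and $\Psi_i^r$ by arbitrarily little in $L^1$ to make them Lipschitz on $\Omega$.

On the sheets, $\nabla\tilde\varphi=E_l+G$ with $|G|\le C\Delta$. The residual $S$ in Lemma 3.2 has three parts. The first is $f(x,t_i,\Phi_i^r)-f(x,t,\tilde\varphi)=O(\Delta)$. The second is $v^r$ on the margins $\mathcal I\setminus\mathcal I'$, which have volume $O(\Delta)$ for small $r$. The third comes from the modification just made. Hence
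$$\|S\|_{L^1}\le C\Delta^2,\qquad\|\sqrt\sigma\,G\|_{L^2}\le C\Delta^{3/2}.$$
By Lemma 3.2, for small $\varepsilon$ the state with design $\max(\sigma,\varepsilon)\le\sigma_+$ that starts from $\Phi_i^r$ stays within $C\Delta^{3/2}$ of $\tilde\varphi$ in $L^1$.

**Step 6: conclusion.** Start from $\Phi_0^r$. On each interval $[t_i,t_{i+1}]$ use the design of Step 5, except in a final part of length $O(r^2)$. There use Lemma 3.3, with $\varepsilon_0=\Delta^2$, to pass from $\Psi_i$ to $\Phi_{i+1}$. Denote the resulting design and state by $\sigma^r$ and $\varphi^r$, and put
$$e_i:=\limsup_{r\to0}\|\varphi^r(t_i)-\Phi_i^r\|_1 .$$
By (3), (15) and (16),
$$e_0=0,\qquad e_{i+1}\le e^{\Lambda\Delta}e_i+R_i+C\Delta^{3/2}.$$
Together with (14), this yields
$$\max_ie_i\le e^{\Lambda T}\big(\|R\|_{L^1}+\delta\big)+C\Delta^{1/2}. \tag{17}$$

During the conduction part of step $i$, the state stays within $e^{\Lambda\Delta}e_i+C\Delta$ of $\Phi_i^r$ as $r\to0$. Let $r\to0$, then $\Delta\to0$, and then $\delta\to0$. By (10), (16), (17) and Lemma 3.1(iii), the integrals of any Lipschitz function along $\varphi^r$ tend to its integrals against the given measures $\nu$, $\nu_0$ and $\nu_T$. The states are uniformly bounded, because their initial values are, by Lemma 3.1(i).

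The rearrangements use mass $O(r^2)$, and the lower bounds $\varepsilon$ use arbitrarily little. The conduction in step $i$ uses at most $\Delta M_{k,\zeta}(t_i)+o(1)$. So (13) gives
$$\limsup_{r\to0}\iint\sigma^r\le\sum_l\int\rho_l+\delta+C\Delta .$$
As $\delta\to0$, the sum tends to $|\rho|$ in case (a) and to $|\rho|/\kappa$ in case (b). A diagonal sequence proves Theorem 2.2. ∎

### 3.4. Optimality of the Factor

The factor $\kappa$ is also the one in the Hashin-Shtrikman upper bound [9] for a conductor of small volume fraction in void. We adapt the test fields of that bound to time dependent designs.

**Proposition 3.1.** *Let $N\ge d$ and $\sigma_+<1/\kappa$. There are a source $f$ and a relaxed solution with bound $\sigma_*=1$ whose triple $(\nu,\nu_0,\nu_T)$ is not generated by designs $\sigma_n\le\sigma_+$.*

*Proof.* We may take $N=d$, since zero components can be added. Let $\omega\in C_c^\infty(\Omega)$ with $0\le\omega\le1$, $\omega\not\equiv0$, and put $f=-\nabla\omega$. Let $b_1,\dots,b_M\in\mathbb R^d$ be distinct. Each function $x+b_i$ is a stationary solution for the conductivity $\omega$. Therefore
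$$\nu_0=\nu_T=\frac1M\sum_i\delta_{x+b_i}\,dx,\qquad\nu=\nu_0\,dt,\qquad(\rho,j,Q)=\omega\,(1,I,I)\,\nu$$
is a relaxed solution with bound 1.

Suppose that it is generated by designs $\sigma_n\le\sigma_+$, and put $J_n=\sigma_n\nabla\varphi_n$. The choices $F=x\cdot p$ and $F=|p|^2/2$ in (5) give
$$\iint\operatorname{tr}J_n\to A,\qquad\iint\sigma_n|\nabla\varphi_n|^2\to A,\qquad A:=dT\int_\Omega\omega\,dx . \tag{18}$$
In particular, $J_n$ is bounded in $L^2$.

For continuous $F(x,p)$, the integrals $\int_\Omega F(x,\varphi_n(x,t))\,dx$ converge to $\int F\,d\nu_0$ uniformly in $t$. Indeed, if $F$ is smooth and $F_{pp}\ge I$, then (5) shows that these functions minus $Ct$ are nonincreasing. They converge weakly, and at both endpoints, to an affine function, and hence they converge uniformly. On bounded sets every smooth $F$ is a difference of two such functions, and the continuous case follows by approximation.

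Choose a smooth cutoff $0\le\psi\le1$, equal to 1 near the origin, such that the functions $\psi(\cdot-b_i)$ have disjoint supports. Put
$$\chi_i:=\psi(\varphi_n-x-b_i),\qquad w_i:=\chi_i\,(\varphi_n-x-b_i).$$
Let $U_i(\cdot,t)$ be the Newtonian potential with $\operatorname{tr}D^2U_i=(\chi_i-1/M)1_\Omega$. Uniformly in $t$, we have $w_i\to0$ in every $L^q$, $q<\infty$, and $\chi_i\rightharpoonup1/M$. Thus $\nabla U_i\to0$ uniformly on $\Omega\times[0,T]$, while $D^2U_i$ is bounded in every $L^q$, $1<q<\infty$.

For smooth $\Gamma(x,p)$, the chain rule shows that
$$\partial_t\Gamma(x,\varphi_n)-\operatorname{div}(J_n\Gamma_p)\quad\text{is bounded in }L^1(\Omega\times(0,T)), \tag{19}$$
where the divergence is taken with zero boundary flux. Applied to $\chi_i$, this shows that $\partial_t\nabla U_i$ is bounded in $L^1(0,T;L^q(\Omega))$ for $1<q<d/(d-1)$.

Now apply (19) to the components of $w_i$, and test with $\nabla U_i$. The time derivative term tends to zero after integration by parts, because $w_i\to0$. The $L^1$ term tends to zero because $\nabla U_i\to0$ uniformly. The $p$-derivative of the function defining $w_i$ differs from $\chi_iI$ by a bounded term that tends to zero in measure. We obtain
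$$\iint\chi_i\,J_n:D^2U_i\to0 .$$

Since $\sum_i\chi_i\le1$ and $\sum_i\chi_i\to1$ in measure, (18) and the Cauchy-Schwarz inequality give
$$A^2=\lim\Big(\sum_i\iint\chi_i\,J_n:(I-D^2U_i)\Big)^2\le A\,\sigma_+\limsup\sum_i\iint\chi_i|I-D^2U_i|^2 .$$
By Plancherel's theorem,
$$\int_\Omega\chi_i|I-D^2U_i|^2\le\int_\Omega\Big(d\chi_i-2\chi_i\big(\chi_i-\tfrac1M\big)+\big(\chi_i-\tfrac1M\big)^2\Big)\to\frac{|\Omega|}M\Big(d-1+\frac1M\Big).$$
Hence $d\int_\Omega\omega\le\sigma_+|\Omega|(d-1+1/M)$. This is false when $M$ is large and $\int_\Omega\omega$ is close to $|\Omega|$. ∎

## 4. Long Time Averages

Consider the problem with linear absorption
$$\partial_t\varphi=\operatorname{div}(\sigma\nabla\varphi)-\varphi+f_0(x),\qquad h=h(x,p),\qquad g=0, \tag{20}$$
where $f_0$ is Lipschitz. Let $B$ be a ball centered at the origin that contains the values of $\varphi_0$ and $f_0$. It is invariant, so we may truncate $f=f_0-p$ and $h$ outside $B$.

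### 4.1. Derivation of the Limit

Let $u_T(\varphi_0)$ be the optimal value under the constraint $0<\sigma_-\le\sigma\le\sigma_+$. For data with values in $B$, (3) holds with the factor $e^{-t}$. Hence
$$|u_T(\varphi_0)-u_T(\varphi_0')|\le C_0:=\operatorname{Lip}(h)\operatorname{diam}(B)\,|\Omega| . \tag{21}$$
Dynamic programming then gives $|u_{T+T'}-u_T-u_{T'}|\le C_0$. Consequently the limit
$$c(\sigma_-,\sigma_+,\eta):=\lim_{T\to\infty}u_T/T$$
exists and is independent of $\varphi_0$, and $|u_T-cT|\le C_0$. Define
$$\bar V(\sigma_+,\eta):=\lim_{\sigma_-\to0}c(\sigma_-,\sigma_+,\eta).$$
Since $C_0$ does not depend on $\sigma_-$, the value $V$ for the horizon $T$ satisfies
$$|V-T\bar V|\le C_0 . \tag{22}$$

Let $\bar D(\sigma_+,\eta)$ be the supremum of $\int_\Omega b\,dx$ over smooth functions $b(x)$ and $F(x,p)$ such that
$$f\cdot F_p+h+s\,\big(\eta-E:F_{xp}-E^TE:F_{pp}\big)\ge b(x)$$
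on $\bar\Omega\times B$, for all $E$ and all finite $s\in[0,\sigma_+]$. For such a pair, $F+(T-t)b-\max F$ satisfies (4). So (6) and (22) give $\bar D\le\bar V$.

For the converse, apply the multiplier theorem of Lemma 2.1 to the pair $(F,b)$. An interior point is given by $F=-|p|^2/2$ and a large negative constant $b$. We obtain time independent measures $\nu,\rho,j,Q$ on $\bar\Omega\times B$, with the same sign, cone and bound conditions. The $x$-marginal of $\nu$ is Lebesgue measure, and
$$\int f\cdot F_p\,d\nu=\int F_{xp}:dj+\int F_{pp}:dQ\quad\text{for all }F,\qquad\int h\,d\nu+\eta|\rho|\le\bar D(\sigma_*,\eta). \tag{23}$$

Their products with $dt$ form a relaxed solution on every interval $[0,T]$, with $\nu_0=\nu_T=\nu$. Apply Theorem 2.2, again with $\eta/\kappa$ in place of $\eta$ in case (b). Since $\nu_0$ is supported in $\bar\Omega\times B$, projecting the initial values onto $B$ changes them by $o(1)$ in $L^1$. By (21), replacing them by $\varphi_0$ costs at most $C_0$. Division by $T$ and (22) now prove the following result.

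**Theorem 4.1.** *For problem (20), $\bar V(\infty,\eta)=\bar D(\infty,\eta)$ if $N\le d-1$. For every $N$,*
$$\bar D(\sigma_+,\eta)\le\bar V(\sigma_+,\eta)\le\bar D(\sigma_*,\eta/\kappa),$$
*whenever $0<\sigma_*<\kappa\sigma_+$ or $\sigma_*=\sigma_+=\infty$.*

### 4.2. Comparison with Stationary Designs

The stationary problem is to minimize $\int_\Omega(h(x,\varphi)+\eta\sigma)\,dx$ over time independent designs, subject to
$$-\operatorname{div}(\sigma\nabla\varphi)+\varphi=f_0$$
with zero flux. Its solutions obey reciprocity. Time dependent coefficients need not do so: Nyström [17] obtains non-symmetric effective matrices from symmetric travelling media. The following example uses the same effect.

**Example 4.1** (Two loads). Let $N=2$, $d\ge2$ and $0<\sigma_+<\infty$. Choose $\varphi^*\in C_c^\infty(\Omega;\mathbb R^2)$ with
$$k:=\partial_1\varphi_1^*\,\partial_2\varphi_2^*-\partial_2\varphi_1^*\,\partial_1\varphi_2^*\not\equiv0 .$$
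Choose $a>0$ so small that $\sigma_*:=a(1+\max k^2)<\kappa\sigma_+$, and put
$$A:=a\big(I+k\,(e_2e_1^T-e_1e_2^T)\big),\qquad f_0:=\varphi^*-\operatorname{div}(A\nabla\varphi^*),\qquad h:=|p-\varphi^*(x)| .$$

Every stationary state satisfies $\int_\Omega(f_{0,1}\varphi_2-f_{0,2}\varphi_1)\,dx=0$. For $\varphi^*$ the same integral equals $2a\int_\Omega k^2dx$. Every stationary design therefore costs at least
$$c_1:=\frac{2a}{\max|f_0|}\int_\Omega k^2\,dx>0 .$$

On the other hand, the measures
$$\nu=\delta_{\varphi^*(x)}dx,\qquad(\rho,j,Q)=\big(a(1+k^2),\ A\nabla\varphi^*,\ a\nabla\varphi^{*T}\nabla\varphi^*\big)\,\nu$$
satisfy the identity in (23), by integration by parts. The triple is $\mathcal C$-valued since $A^TA\le a^2(1+k^2)I$. Also $\rho\le\sigma_*\nu$ and $\int h\,d\nu=0$. The argument of Section 4.1 gives
$$\bar V(\sigma_+,\eta)\le\eta|\rho|/\kappa\le\eta\sigma_+|\Omega| .$$
Thus, if $\eta\sigma_+|\Omega|<c_1$ and $\sigma_->0$ is small enough, the long time average $c(\sigma_-,\sigma_+,\eta)$ is strictly below the optimal stationary value. The hypothesis [6, (19)] fails for this problem, with control set $[\sigma_-,\sigma_+]$.
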